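# The Price of Releasing the Table: Optimal Hypothesis Tests from Differentially Private Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypothesis tests carried out on a differentially private release of categorical data, such as a noisy table or a synthetic dataset. The release must support a goodness-of-fit test for any null hypothesis that an analyst may bring. We determine the required sample size up to absolute constants, optimizing over all releases and all test statistics. For a table with $k$ cells, at fixed privacy and effect size, it is of order $k^{2/3}$, whereas $k^{1/2}$ suffices when the data owner knows the null hypothesis. For large tables, an optimal release is a Laplace-perturbed table together with one additional number. We also determine the sample size for comparing two samples held by different owners. It is of order $k^{3/4}$ if the owners publish independently and $k^{2/3}$ if they may interact. The upper bounds use pure differential privacy, and the lower bounds also hold for approximate differential privacy.

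## 1 Introduction

Tables of counts are usually published so that other people can analyze them. When the records are sensitive, differential privacy (Dwork et al., 2006) offers two ways to support a hypothesis test. Suppose an owner holds $n$ records from a distribution $q$ on $k$ cells. An analyst wants to know whether $q$ equals $p$ or is at total variation distance at least $\alpha$ from it.

**Example 1.1 (Output perturbation).** The analyst sends $p$ to the owner, who returns a private answer. For fixed $\alpha$ and privacy parameter $\epsilon$, order $\sqrt k$ records suffice (Acharya et al., 2018), as they do without privacy. However, each new null hypothesis requires another visit to the confidential data.

**Example 1.2 (Input perturbation).** The owner adds Laplace noise to every cell and publishes the table once. Wang, Lee and Kifer (2015) showed how to calibrate chi-squared and likelihood ratio tests on such tables. They favored this setting because it leaves the choice of analysis to the user, and they asked whether statistics designed for privacy could do better.

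The noisy chi-squared statistic is known to be inefficient on large tables (Cai et al., 2017). The fault could lie with the statistic, with the Laplace mechanism, or with the decision to publish before the hypothesis is known. To tell these apart, one must optimize over the release and the statistic together.

In this paper we carry out that optimization for goodness of fit and for the test of sample proportions, in which two samples are compared. Table 1 shows two limiting cases of the results.

| Test | Setting | $k\to\infty$ | $\epsilon\to0$ | Source |
|---|---|---|---|---|
| Goodness of fit | owner knows $p$ | $k^{1/2}$ | $1/(\alpha\epsilon)$ | Acharya et al. (2018) |
| Goodness of fit | best release | $k^{2/3}$ | $k^{1/2}/(\alpha\epsilon)$ | Theorem 1 |
| Sample proportions | one owner | $k^{2/3}$ | $1/(\alpha\epsilon)$ | Zhang (2021) |
| Sample proportions | two interacting owners | $k^{2/3}$ | $k^{1/2}/(\alpha\epsilon)$ | Theorem 2 |
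| Sample proportions | two independent releases | $k^{3/4}$ | $k^{3/4}/(\alpha\epsilon)$ | Theorem 2 |

*Table 1. Order of the optimal sample size, with the other parameters held fixed.*

Three conclusions follow. First, every general-purpose release, including every private synthetic data generator, pays a polynomial price in sample size. Second, part of the noisy table's loss can be avoided by publishing one more number and using a modified likelihood ratio statistic. Third, when two owners publish independently, noisy tables are already optimal.

Section 2 introduces notation and Section 3 discusses related work. Section 4 contains the results and algorithms, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries and Notations

- A table is a vector $T\in\mathbb N^k$, where $0\in\mathbb N$. The unit vectors are $e_i$, and $|x|=\sum_i x_i$ for a nonnegative vector $x$.
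- The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. Logarithms are natural.
- We write $\rho_x(t)=e^{-x}x^t/t!$ and $\Delta g(t)=g(t+1)-g(t)$.

Throughout, for a small absolute constant $\alpha_0$,
$$k\ge2,\qquad 0<\alpha\le\alpha_0,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le\epsilon/\sqrt k .$$

For $T\sim\mathrm{Poi}(x)$ and polynomially bounded $g$, we use the standard facts
$$\frac{d}{dx}E g(T)=E\Delta g(T)=E\Big[\Big(\frac Tx-1\Big)g(T)\Big],\qquad \operatorname{Var}g(T)\le x\,E(\Delta g(T))^2. \tag{1}$$
Expanding the identity $\sum_t\rho_x(t)\rho_y(t)/\rho_\theta(t)=e^{(x-\theta)(y-\theta)/\theta}$ shows that every finite signed measure $\kappa$ with compact support in $[0,\infty)$ satisfies
$$\sum_{t\ge0}\frac{\big(\int\rho_x(t)\,d\kappa(x)\big)^2}{\rho_\theta(t)}=\sum_{j\ge0}\frac{\big(\int(x-\theta)^j\,d\kappa(x)\big)^2}{j!\,\theta^j}. \tag{2}$$

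### 2.1 Review of Hypothesis Testing

In **goodness of fit**, the data are $n$ independent records from an unknown $q$, and $p$ is specified. In the **test of sample proportions**, there are $n$ records from each of two unknown distributions $q$ and $p$. In both cases the null hypothesis is $q=p$. Let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Definition 1 (Accuracy).** A test is *$\alpha$-accurate* if it rejects with probability at most $0.1$ whenever $q=p$, and with probability at least $0.9$ whenever $\mathrm{TV}(p,q)\ge\alpha$.

### 2.2 Review of Differential Privacy

Call two laws $\mu,\nu$ *$(\epsilon,\delta)$-close* if $\mu(E)\le e^\epsilon\nu(E)+\delta$ and $\nu(E)\le e^\epsilon\mu(E)+\delta$ for all events $E$.

**Definition 2 (Differential privacy).** A mechanism is *$(\epsilon,\delta)$-differentially private* if its output laws are $(\epsilon,\delta)$-close on any two datasets that differ in the value of one record. The case $\delta=0$ is called *pure*.

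If changing one record moves a function by at most $s$ in $\ell_1$ norm, adding independent $\mathrm{Laplace}(s/\epsilon)$ noise to its coordinates gives $(\epsilon,0)$-differential privacy (Dwork et al., 2006).

Acharya et al. (2018) proved that, when the mechanism may depend on $p$ and $\delta\le\epsilon$, the worst-case sample size for $\alpha$-accurate private goodness of fit is of order
$$\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\sqrt\epsilon}+\frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}. \tag{3}$$

## 3 Related Work

Wang et al. (2015), Gaboardi et al. (2016) and Rogers and Kifer (2017) calibrate particular statistics on noisy tables. The minimax results of Acharya et al. (2018) and Zhang (2021) concern a single owner who holds all the data and knows the hypothesis. Dwork et al. (2006) separated published releases from interactive query answering for counting queries. We know of no earlier determination of the cost of testing from an arbitrary release.

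The closest upper bounds come from distributed models of privacy. Amin et al. (2020) obtained the rate $k^{2/3}$ for pan-private uniformity testing by merging cells at random, a device also developed by Acharya et al. (2020). Their lower bound relies on the privacy of a streaming algorithm's internal state. Our owner has unrestricted access to the data and could test uniformity with $\sqrt k$ records.

Canonne and Sun (2023) compared two samples in the shuffle model, with one shuffler per sample. Up to factors logarithmic in $1/\delta$, they obtained the two upper bounds of Theorem 2, and they left their optimality open. Our contribution in Theorem 2 is the lower bounds, although we include a short proof of the upper bounds under pure privacy. Each shuffler's output is a private release, so Theorem 2 shows that both of their bounds are optimal, up to those factors, for equal privacy parameters and $\delta\le\epsilon/\sqrt k$. Two-party privacy is studied by McGregor et al. (2010), who showed that private inner products incur a square-root error. Andoni et al. (2019) study the communication cost of two-party testing.

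Our proofs borrow several ideas. The bound for independent releases adapts the sampling argument of Babai and Kimmel (1997) for the equality function, whose information-theoretic version appears in Chakrabarti et al. (2001). The bound for interacting owners uses the mutual information decomposition of Hadar et al. (2019). Polynomial approximation and moment matching for Poisson counts are familiar from Valiant and Valiant (2011) and Wu and Yang (2016). The first interpolation in Appendix A is modeled on the rotation argument of Maurey and Pisier (Pisier, 1986).

## 4 Hypothesis Testing from Private Releases

We state the optimal sample sizes in Section 4.1, the main lower bound tool in Section 4.2, and the algorithms in Section 4.3. Owners know $k,n,\alpha,\epsilon,\delta$. There is no restriction on computation or on the form of a release.

### 4.1 The Optimal Sample Sizes

**Definition 3.** Each of the following is the least $n$ for which an $\alpha$-accurate test exists.

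- $n_{\rm fit}$ (goodness of fit). The owner publishes the output $Y$ of an $(\epsilon,\delta)$-differentially private mechanism that does not depend on $p$. The test is a function of $(p,Y)$ and must be accurate for each $p$.
- $n_{\rm ind}$ (sample proportions, independent releases). Two owners each apply an $(\epsilon,\delta)$-differentially private mechanism to their own sample, using independent randomness. The test sees both outputs.
- $n_{\rm int}$ (sample proportions, interacting owners). The owners exchange messages for any finite number of rounds, using private and public randomness. The test sees the transcript, which includes the public randomness and must be $(\epsilon,\delta)$-differentially private in each sample.

**Theorem 1 (Goodness of fit).** *Let $\Lambda=\max\{1,\min\{\alpha^2\epsilon\sqrt k,\ \log(1/\epsilon)\}\}$. Then*
$$n_{\rm fit}\asymp\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\epsilon}+\Big(\frac{k^2}{\alpha^4\epsilon^2\Lambda}\Big)^{1/3}.$$

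**Theorem 2 (Test of sample proportions).**
$$n_{\rm ind}\asymp\frac{\sqrt k}{\alpha^2}+\frac{k^{3/4}}{\alpha\epsilon},\qquad\quad n_{\rm int}\asymp\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\epsilon}+\Big(\frac{k^2}{\alpha^4\epsilon^2}\Big)^{1/3}.$$

The proofs are in Appendices A and B. The price in Theorem 1 is not a multiple testing effect, since accuracy is required for only one null at a time. The factor $\Lambda$ shows that the rate given by random merging is not optimal for goodness of fit. In Theorem 2, the only interaction needed is agreement on random groupings of the cells.

### 4.2 A Bound on the Power of Every Test

Call $M$ a *table mechanism* if it takes inputs in $\mathbb N^k$, and $M(T)$ and $M(T+e_i)$ are $(\epsilon,\delta)$-close for all $T$ and $i$.

We describe one cell by a pair $(\theta,T)$. The analyst knows the hypothesized mean $\theta$, and the owner sees the count $T$. We deform the law of this pair continuously from the null to the alternative. Below, $\Delta$ acts on the count.

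**Theorem 3.** *Let $\pi_s$, $0\le s\le1$, be laws of $(\theta,T)$. Suppose there are random variables $v_s,h_s$, defined jointly with $(\theta,T)\sim\pi_s$, such that $E[v_s\mid T]=0$, $Eh_s=0$, and*
$$\pi_bg-\pi_ag=\int_a^bE\big[v_s\,\Delta g(\theta,T)+h_s\,g(\theta,T)\big]\,ds \tag{4}$$
*for all $a<b$ and all bounded measurable $g$. Draw $k$ independent cells from $\pi_s$ and apply a table mechanism to their counts, obtaining $Y$. For a measurable $\varphi$ with values in $[0,1]$, let $\beta(s)=E\varphi(\theta_1,\dots,\theta_k,Y)$. Then*
$$|\beta(1)-\beta(0)|\le\sqrt k\int_0^1\big(3\epsilon\|v_s\|_2+\|h_s\|_2\big)\,ds .$$

The proof is in Appendix C. The variable $v_s$ is the rate at which records are added to a cell. A coupling argument, as used for (3), would charge $\epsilon kE|v_s|$ for these additions. The condition $E[v_s\mid T]=0$ says that the owner cannot predict their direction, and this reduces $k$ to $\sqrt k$.

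### 4.3 Testing Algorithms

An owner who needs $r$ subsamples sets $N=n/(100r)$, draws $r$ independent $\mathrm{Poi}(N)$ sizes, and cuts disjoint consecutive blocks of those sizes from the dataset. If the sizes total more than $n$, all subsamples are taken to be empty. This has probability at most $0.01$. At that cost in error probability per owner, we may treat the subsample tables as independent, with independent Poisson entries.

> **Algorithm 1 (Sample proportions).**
> 1. The owners each tabulate three subsamples, add $\mathrm{Laplace}(2/\epsilon)$ noise to every cell, and publish $\widetilde T^1,\widetilde T^2,\widetilde T^3$ and $\widetilde S^1,\widetilde S^2,\widetilde S^3$.
> 2. The analyst sets $\tau=N/k+\epsilon^{-2}$ and rejects if
> $$W=\sum_i\frac{(\widetilde T^1_i-\widetilde S^1_i)(\widetilde T^2_i-\widetilde S^2_i)}{\tau+|\widetilde T^3_i+\widetilde S^3_i|}>C\sqrt k .$$

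The *merged version* takes $b=\min\{k,\lceil(\epsilon\sqrt k/\alpha)^{4/3}\rceil\}$ and partitions the cells into $b$ blocks of size at most $2k/b$. Each cell receives a public random sign. Cells with the same block and sign are merged, and Algorithm 1 is run on the resulting $2b$ cells. This is done 30 times with fresh signs and subsamples, and the test rejects if any run does.

**Theorem 4.** *For suitable absolute constants, Algorithm 1 is $\alpha$-accurate when $n\ge C(\sqrt k/\alpha^2+k^{3/4}/(\alpha\epsilon))$. Its merged version is $\alpha$-accurate when $n\ge C(\sqrt k/\alpha^2+\sqrt k/(\alpha\epsilon)+(k^2/(\alpha^4\epsilon^2))^{1/3})$.*

For goodness of fit, observe that the likelihood ratio statistic has two parts. The part $\sum_iT_i\log T_i$ does not involve the null, so the owner can publish a noisy version of it. The rest is affine in $T$, so the analyst can estimate it from a noisy table. We replace $t\log t$ by a function chosen to make the second estimate less noisy.

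Let $A=\Lambda$ and $K=2e^{A/2}/A$. Let $\mathrm{La}_t(A)=\sum_j\binom tj(-A)^j/j!$ be the Laguerre polynomial, and let $J(x)=\sum_j(-x)^j/(j!)^2$. Define $f$ on $\mathbb N$ and $F$ on $[0,\infty)$ by $f(0)=f(1)=F(0)=F'(0)=0$ and
$$\Delta^2f(t)=\frac{1-\mathrm{La}_{t+1}(A)}{A(t+1)},\qquad F''(x)=\frac{1-J(Ax)}{Ax}.$$
The inequality $|\mathrm{La}_t(A)|\le e^{A/2}$ (Szegő, 1975, (7.21.3)) gives
$$|\Delta^2f(t)|\le K/(t+1). \tag{5}$$

> **Algorithm 2 (Goodness of fit).**
> 1. The owner tabulates one subsample into $T$ and publishes $\widetilde T$, obtained by adding $\mathrm{Laplace}(4/\epsilon)$ noise to every cell.
> 2. The owner also publishes $\widetilde H=\sum_if(T_i)+\mathrm{Laplace}(2K(1+\log n)/\epsilon)$.
> 3. The analyst sets $\theta=Np$ and rejects if
> $$W=\widetilde H-\sum_i\big[F(\theta_i)+F'(\theta_i)(\widetilde T_i-\theta_i)\big]>\frac C\epsilon\sqrt{N/A}.$$

**Theorem 5.** *Suppose $\alpha^2\epsilon\sqrt k\ge1$. For suitable absolute constants, Algorithm 2 is $\alpha$-accurate when $n\ge C(\sqrt k/(\alpha\epsilon)+(k^2/(\alpha^4\epsilon^2\Lambda))^{1/3})$.*

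Theorems 4 and 5 are proved in Appendices D and E. The latter also shows that $\widetilde H$ cannot be dropped: at fixed $\alpha$ and $\epsilon$, every test based on $\widetilde T$ alone needs order $k^{3/4}$ records.

**Theorem 6.** *All of these releases are $(\epsilon,0)$-differentially private.*

*Proof.* Condition on the subsample sizes and the signs, which are independent of the data. A record affects at most one table, and changes it by at most 2 in $\ell_1$ norm. This covers Algorithm 1 and its merged version. In Algorithm 2, moving a record from cell $i$ to cell $j$ changes $\sum_l f(T_l)$ by $\Delta f(T_j)-\Delta f(T_i-1)$. By (5), this is at most $K(1+\log n)$ in absolute value. Hence $\widetilde T$ and $\widetilde H$ each cost $\epsilon/2$. ∎

## 5 Conclusions

We have determined the cost of testing from published private data, for goodness of fit and for sample proportions. Leaving the null hypothesis to the analyst has a polynomial cost that no release can avoid. The optimal releases are nonetheless close to the noisy tables already in use.

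The results are minimax statements up to constants. We have not optimized those constants or evaluated the tests empirically. The corresponding question for independence between attributes that the analyst defines after publication is not treated here.

## Appendix A. Proof of Theorem 1

If $\alpha^2\epsilon\sqrt k\ge1$, the upper bound is Theorem 5. Otherwise $\Lambda=1$, and we use the merged version of Algorithm 1. The owner publishes the signs, and the analyst simulates the second owner by sampling from $p$. It remains to prove the lower bound.

### A.1 Reductions

The first two reductions apply to all three problems in Definition 3.

**Small tables.** An owner who knows $p$ can simulate the other parties, so all three sample sizes are at least of order (3). This supplies the term $\sqrt k/\alpha^2$. For bounded $k$, all the claimed rates are of order $\alpha^{-2}+(\alpha\epsilon)^{-1}$, which also follows from (3). We may therefore assume that $k$ exceeds a large absolute constant.

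**Poisson counts.** Given a mechanism on $n$ records and a table $T$, select a uniformly random set of $n$ of the records counted by $T$. If $|T|<n$, take them all and pad with records in cell 1. Order the records randomly and run the mechanism. The inputs produced from $T$ and $T+e_i$ can be coupled to differ in at most one position, so this is a table mechanism.

Put
$$m=400n/k .$$
If the $T_i$ are independent $\mathrm{Poi}(\lambda_i)$ with all $\lambda_i\ge m/2$, then $|T|\ge n$ with probability at least $0.99$. On that event, the selected records are an independent sample from $\lambda/|\lambda|$. Error probabilities thus increase by at most $0.01$ per owner.

**Random hypotheses.** Let $\gamma\le1/2$, and let $(\theta_i,\lambda_i)$ be independent copies of a pair for which $\xi=\lambda-\theta$ satisfies
$$\theta,\lambda\ge m/2,\quad E\theta\lesssim m,\quad E\xi=0,\quad E|\xi|\gtrsim\gamma m,\quad E\xi^2\lesssim\gamma^2m^2. \tag{6}$$
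Normalize the vectors $(\theta_i)$ and $(\lambda_i)$ to distributions $p$ and $q$. The triangle inequality gives
$$\|p-q\|_1\ge\frac{\sum_i|\xi_i|-|\sum_i\xi_i|}{\sum_i\theta_i}.$$
By Chebyshev's inequality for the numerator and Markov's for the denominator, $\mathrm{TV}(p,q)\ge c\gamma$ with probability at least $0.9$. Take $\gamma=\alpha/c$, which is at most $1/2$ if $\alpha_0$ is small.

Let $\pi_0$ be the law of $(\theta,T)$ with $T\sim\mathrm{Poi}(\theta)$, and let $\pi_1$ be its law with $T\sim\mathrm{Poi}(\lambda)$. An accurate test has $\beta(0)\le0.11$ and $\beta(1)\ge0.8$. Hence every path from $\pi_0$ to $\pi_1$ as in Theorem 3 satisfies
$$\tfrac12\le\sqrt k\int_0^1\big(3\epsilon\|v_s\|_2+\|h_s\|_2\big)\,ds. \tag{7}$$

### A.2 Two stationary paths

Let $\ell(u)=m(2+\cos u)$, and let $U$ be uniform on $\mathbb R/2\pi\mathbb Z$. For a process $X_s$ independent of $U$ with $X_0=0$, put $U_s=U+\gamma X_s$. Let $\pi_s$ be the law of $(\theta,T)$, where $\theta=\ell(U)$ and $T\sim\mathrm{Poi}(\ell(U_s))$.

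Each $U_s$ is uniform and independent of $X_s$. For $\lambda=\ell(U_1)$ we have $E|\xi|=\frac{4m}{\pi}E|\sin(\gamma X_1/2)|$ and $|\xi|\le\gamma m|X_1|$. So (6) holds for both choices of $X$ below. In both, $h_s=0$.

First let $X_s=sZ$, with $Z$ a random sign. By (1), equation (4) holds with $v_s=\gamma Z\ell'(U_s)$. Since $Z$ is independent of $(U_s,T)$, we have $E[v_s\mid T]=0$. Also $\|v_s\|_2\le\gamma m$, so (7) gives
$$n\gtrsim\sqrt k/(\alpha\epsilon). \tag{8}$$

Next let $X_s$ be standard Brownian motion. By the heat equation and (1), equation (4) holds with
$$v_s=\frac{\gamma^2}2\Big[\ell'(U_s)^2\Big(\frac T{\ell(U_s)}-1\Big)+\ell''(U_s)\Big].$$
For each $t$,
$$E[v_s1\{T=t\}]=\frac{\gamma^2}{4\pi}\int_0^{2\pi}\frac d{du}\big[\ell'(u)\rho_{\ell(u)}(t)\big]\,du=0.$$
Moreover $Ev_s^2=\frac{\gamma^4}4E[\ell'^4/\ell+\ell''^2]\le\gamma^4(m^3+m^2)$. Write
$$y=\alpha^2\epsilon\sqrt k,\qquad R=\big(k^2/(\alpha^4\epsilon^2)\big)^{1/3}=k\,y^{-2/3}.$$
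Then (7) gives $m\gtrsim\min\{y^{-1},y^{-2/3}\}$, that is,
$$n\gtrsim R/\max\{1,y\}^{1/3}. \tag{9}$$

### A.3 A path for sparse tables

Perturbing many light cells changes the distribution of their counts, which the owner can detect. We cancel almost all of this change by perturbing a few heavier cells. Put
$$L=20+\lceil2\log(1/\epsilon)\rceil,\qquad B=L/10,\qquad d=\gamma m.$$

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. If $m\le1/L$, some signed measure $\omega$ on $[1/L,B]$ satisfies $\int(1+Lx)\,d|\omega|\le C_1L$ and*
$$P(m)-P(m-d)=d\int P\,d\omega$$
*for every polynomial $P$ of degree at most $L$.*

*Proof.* Suppose $|P(x)|\le1+Lx$ on $[1/L,B]$, and write $P(x)=P(1/L)+(x-1/L)Q(x)$. Then $|Q|\le5L$ on $[2/L,B]$.

The affine map of this interval onto $[-1,1]$ sends $0$ to $-1-u$, where $u=40/(L^2-20)$. By the extremal growth property of Chebyshev polynomials, on all of $[0,B]$ we have
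$$|Q|\le5L\cosh\big(L\operatorname{arccosh}(1+u)\big)\le5Le^{L\sqrt{2u}}\le CL.$$
Markov's polynomial inequality gives $|Q'|\le(2L^2/B)\,CL\lesssim L^2$ there. Hence $|P'|\le|Q|+|Q'|/L\le C_1L$ on $[0,1/L]$.

The functional $P\mapsto(P(m)-P(m-d))/d$ therefore has norm at most $C_1L$ with respect to $\sup_{[1/L,B]}|P(x)|/(1+Lx)$. The Hahn–Banach and Riesz representation theorems give $\omega$. ∎

Assume $m\le1/(4C_1L)$, since otherwise $n\gtrsim k/L$. Give each cell one of four types.

- *Light*, with probability $1/2$. Here $\theta=m$, and $\lambda=m\pm d$ with equal probabilities.
- *Heavy*, with a location $x$ drawn from the measure $m|\omega|$, whose total mass is at most $C_1Lm\le1/4$. Where $\omega$ is positive, $\theta=x+d$, and $\lambda=x$ with probability $\gamma/4$. Where $\omega$ is negative, $\theta=x$, and $\lambda=x+d$ with probability $\gamma/4$. Otherwise $\lambda=\theta$.
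- *Reserve*, with probability $m/B\le1/4$. Here $\theta=\lambda=B$.
- *Inert*, with the remaining probability. Here $\theta=\lambda=m$.

All these values lie in $[m/2,2B]$. Writing $\nabla\Phi(x)=\Phi(x+d)-\Phi(x)$, we have
$$\Gamma\Phi:=E[\Phi(\lambda)-\Phi(\theta)]=\frac14\Big[\nabla\Phi(m)-\nabla\Phi(m-d)-d\int\nabla\Phi\,d\omega\Big].$$
By Lemma 1, $\Gamma$ vanishes on polynomials of degree at most $L+1$. In particular $E\xi=0$. The rest of (6) follows from $|\xi|\le d$, $E|\xi|\ge d/2$ and $\int x\,d|\omega|\le C_1$.

We also have $|\Gamma\Phi|\le d^2(\sup|\Phi''|+C_1L\sup|\Phi'|)$, with suprema over $[0,2B]$. So the numbers $a_j=\Gamma[(x-B)^j]$ satisfy
$$a_j=0\quad(j\le L+1),\qquad |a_j|\lesssim d^2j^2B^{j-1}\quad(j>L+1). \tag{10}$$

We now represent $\pi_1-\pi_0$ in the form required by Theorem 3. Expectations involving $T$ are under $\pi_0$. For a cell with given type and $\theta$, define
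$$u(t)=\frac1{\rho_\theta(t)}\,E\Big[\int_\theta^\lambda\rho_x(t)\,dx\ \Big|\ \text{type},\theta\Big].$$
By (1), $\pi_1g-\pi_0g=E[u(T)\Delta g(\theta,T)]$. By (2),
$$E[u(T)^2\mid\text{type},\theta]=\sum_{j\ge0}\frac{(E[\xi^{j+1}\mid\text{type},\theta])^2}{(j+1)^2\,j!\,\theta^j}.$$
For light cells the term $j=0$ vanishes, and the sum is at most $d^2(e^{d^2/m}-1)\le2\gamma^4m^3$. For heavy cells it is at most $\gamma^2d^2e^{d^2L}\le3\gamma^4m^2$. For the other types it is zero. Hence
$$Eu(T)^2\lesssim\gamma^4m^3L. \tag{11}$$

The variable $u(T)$ is not yet centered given $T$. Its defect is
$$r(t)=E[u(T)1\{T=t\}]=E\int_\theta^\lambda\rho_x(t)\,dx,\qquad r(-1)=0.$$
On reserve cells put
$$\bar u=-\frac{r(T)}{(m/B)\rho_B(T)},\qquad h=\frac{r(T-1)-r(T)}{(m/B)\rho_B(T)},$$
and put $\bar u=h=0$ on the other cells. Summation by parts gives $E[\bar u\Delta g+hg]=0$ for every bounded $g$. Thus $v=u(T)+\bar u$ satisfies
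$$\pi_1g-\pi_0g=E[v\Delta g+hg],\qquad E[v\mid T]=0,\qquad Eh=0.$$

Note that $r(t-1)-r(t)$ is $\Gamma$ applied to $x\mapsto\rho_x(t)$. Identity (2) with center $B$ therefore gives
$$E\bar u^2=\frac Bm\sum_j\frac{a_{j+1}^2}{(j+1)^2j!\,B^j},\qquad Eh^2=\frac Bm\sum_j\frac{a_j^2}{j!\,B^j}.$$
For $j>L$ we have $B^j/j!\le(e/10)^j\le e^{-1.3j}$. By (10),
$$E\bar u^2+Eh^2\lesssim\frac{Bd^4}m\sum_{j>L}j^4e^{-1.3j}\lesssim\gamma^4m^3e^{-L}\le\gamma^4m^3\epsilon^2. \tag{12}$$

Take $\pi_s=(1-s)\pi_0+s\pi_1$. Let $(v_s,h_s)=(v,h)/(1-s)$ on the first mixture component and $(0,0)$ on the second. The hypotheses of Theorem 3 hold, and the $L^2$ norms are those of $v$ and $h$ multiplied by $(1-s)^{-1/2}$, which has integral 2. By (7), (11) and (12), $\epsilon\gamma^2\sqrt{km^3L}\gtrsim1$. Including the case excluded after Lemma 1, we obtain
$$n\gtrsim\min\{k/L,\ R/L^{1/3}\}. \tag{13}$$

If $y\le\max\{1,\log(1/\epsilon)\}$, then $\Lambda=\max\{1,y\}$, and (9) gives $n\gtrsim R/\Lambda^{1/3}$. Otherwise $\Lambda\asymp L\lesssim y$. Then $k/L=Ry^{2/3}/L\gtrsim R/L^{1/3}$, and (13) gives the same conclusion. Together with (3) and (8), this proves the theorem. ∎

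## Appendix B. Proof of Theorem 2

The upper bounds follow from Theorems 4 and 6. For the lower bounds, apply the first two reductions of Appendix A.1, with each owner subsampling separately. The error probabilities are then at most $0.12$.

### B.1 Two lemmas

Let $\gamma=96\alpha\le1$, $d=\gamma m$ and $x=\epsilon d\sqrt k$. For $z\in\{0,1\}^k$, put $\lambda^z_i=m+dz_i$ and $q^z=\lambda^z/|\lambda^z|$.

**Lemma 2.** *For uniform $z$ and any fixed distribution $p$, we have $\Pr(\mathrm{TV}(q^z,p)<\alpha)\le e^{-k/96}$.*

*Proof.* Form $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of cells $(i,j)$, ordered so that $p_i\le p_j$. With probability $1/4$, a pair has $z_i=1$ and $z_j=0$. Such a pair contributes at least $d/|\lambda^z|\ge\gamma/(2k)$ to $\|q^z-p\|_1$. By Hoeffding's inequality, at least an eighth of the pairs are of this kind, except with probability $e^{-\lfloor k/2\rfloor/32}$. In that case $\mathrm{TV}(q^z,p)\ge\gamma/96$. ∎

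For laws $\mu,\nu$ with densities $a,b$, let
$$\mathrm{LC}(\mu,\nu)=\int\frac{(a-b)^2}{2(a+b)}\le1.$$
This is the $\chi^2$ divergence of either law from their average. It therefore bounds the mutual information between a fair bit and a draw from the law that the bit selects.

**Lemma 3.** *Let $M_t$, $t\in\mathbb N$, be laws with $M_t$ and $M_{t+1}$ $(\epsilon,\delta)$-close for all $t$, and let $\mu_\lambda=\sum_t\rho_\lambda(t)M_t$. Then $\mathrm{LC}(\mu_m,\mu_{m+d})\lesssim(x^2+x)/k$.*

*Proof.* We may assume $\epsilon d\le1$. By (1), $|\frac d{d\lambda}\mu_\lambda(E)|\le2\epsilon\mu_\lambda(E)+\delta$ for every event $E$. By Grönwall's inequality, $\mu_m$ and $\mu_{m+d}$ are $(2\epsilon d,\,e^2\delta d)$-close.

Let $a,b$ be their densities, and put $r=(a-e^{2\epsilon d}b)_++(b-e^{2\epsilon d}a)_+$. Then $r\le a+b$, $\int r\lesssim\delta d$, and $|a-b|\le C\epsilon d(a+b)+r$. It follows that $\mathrm{LC}\lesssim\epsilon^2d^2+\delta d\le(x^2+x)/k$. ∎

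### B.2 Independent releases

Let $P_z,P'_z$ be the laws of the two releases $Y,Y'$ under intensities $\lambda^z$, and let $z$ be uniform. Since its bits are independent, Lemma 3 gives
$$I(z;Y)\le\sum_iI(z_i;Y\mid z_{-i})\le a:=C(1+x^2),$$
and likewise for $Y'$. Let $\bar P'$ be the average of the $P'_z$. By Markov's inequality, the set $G=\{z:D(P'_z\|\bar P')\le2a\}$ contains at least half of all $z$, where $D$ is the Kullback–Leibler divergence.

We show that $t=\lceil100(2a+\log30)\rceil$ independent draws $Y_1,\dots,Y_t$ from $P_z$ approximately identify $q^z$. Let $\varphi(y,y')$ be the rejection probability of the test, and put
$$u_z(y')=\int\varphi(y,y')\,dP_z(y),\qquad \hat u(y')=\frac1t\sum_j\varphi(Y_j,y').$$
Hoeffding's inequality gives $E\exp(t(\hat u(y')-u_z(y'))^2)\le3$ for each $y'$. So, with probability at least $0.9$,
$$\int e^{t(\hat u-u_z)^2}\,d\bar P'\le30.$$
On this event, the Donsker–Varadhan inequality gives $t\int(\hat u-u_z)^2\,dP'_{z'}\le2a+\log30$ for all $z'\in G$ simultaneously. Hence $|\int(\hat u-u_z)\,dP'_{z'}|\le0.1$ for all $z'\in G$.

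Let $\hat z$ minimize $\int\hat u\,dP'_{z'}$ over $z'\in G$. If $z\in G$ and the event above holds, then
$$\int u_z\,dP'_{\hat z}\le\int u_z\,dP'_z+0.2\le0.32.$$
Accuracy then forces $\mathrm{TV}(q^z,q^{\hat z})<\alpha$. This therefore happens with probability at least $0.45$. If $z$ and $\hat z$ were independent, Lemma 2 would bound its probability by $e^{-k/96}$. Data processing gives
$$0.45\,k/96-\log2\le I(z;Y_1,\dots,Y_t)\le ta\lesssim a^2.$$
For large $k$ this means $x^2\gtrsim\sqrt k$, that is, $n\gtrsim k^{3/4}/(\alpha\epsilon)$.

### B.3 Interacting owners

Let $Y$ be the transcript. Each message depends only on earlier messages and on the sender's input and randomness. So the density of $Y$ given the tables $(T,S)$ factors as $a(y,T)\,b(y,S)$.

Under the law $P$, draw one uniform $z$, and draw $T$ and $S$ independently with intensities $\lambda^z$. Under $Q$, use independent copies of $z$ for the two tables. By Lemma 2 and accuracy, $\mathrm{TV}(P_Y,Q_Y)\ge1/2$. Pinsker's inequality gives $D(P_Y\|Q_Y)\ge1/2$.

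All mutual informations below are under $P$. They are finite because the tables have finite entropy. Since $Q_{TS\mid Y}$ is a product law, the chain rule gives
$$I(T;S)=D(P_{TSY}\|Q_{TSY})\ge D(P_Y\|Q_Y)+I(T;S\mid Y).$$
Put $W_j=(Y,T_{<j},S_{>j})$. We have $I(T;S)=\sum_jI(T_j;S_j)$ and, by the chain rule again, $I(T;S\mid Y)\ge\sum_jI(T_j;S_j\mid W_j)$. Hence
$$\tfrac12\le\sum_j\big[I(T_j;S_j)-I(T_j;S_j\mid W_j)\big]. \tag{14}$$

Fix $j$. Given $(T_{<j},S_{>j})$, the remaining coordinates $T_{>j}$ and $S_{<j}$ are independent of each other and of cell $j$. So the channel from $(T_j,S_j)=(t,s)$ to $W_j$ also has a density of the form $a_j(w,t)\,b_j(w,s)$. Changing $t$ or $s$ by one gives $(\epsilon,\delta)$-close outputs.

Drop the index $j$. Let $\bar P$ be the law obtained by feeding this channel independent $T$ and $S$ with the same marginals as under $P$. The factorization gives $P(w\mid t,s)\bar P(w)=\bar P(w\mid t)\bar P(w\mid s)$. Therefore
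$$\begin{aligned}I(T;S)-I(T;S\mid W)&=E_P\log\frac{P(W\mid T)P(W\mid S)}{P(W\mid T,S)P(W)}\\&=D(P_{TW}\|\bar P_{TW})+D(P_{SW}\|\bar P_{SW})-D(P_W\|\bar P_W).\end{aligned}$$
These divergences are finite because $P\le2\bar P$.

Let $\nu_{t,0}$ and $\nu_{t,1}$ be the laws of $W$ when $T=t$ and $S$ is $\mathrm{Poi}(m)$ or $\mathrm{Poi}(m+d)$, respectively. Let $\eta(t)=E[2z_j-1\mid T=t]$. Then
$$\bar P_{W\mid t}=\tfrac12(\nu_{t,0}+\nu_{t,1}),\qquad P_{W\mid t}=\bar P_{W\mid t}+\tfrac12\eta(t)(\nu_{t,1}-\nu_{t,0}).$$
Bounding $D$ by $\chi^2$ and using Lemma 3,
$$D(P_{TW}\|\bar P_{TW})\le E\big[\eta(T)^2\,\mathrm{LC}(\nu_{T,0},\nu_{T,1})\big]\lesssim\frac{x^2+x}k\,E\eta(T)^2.$$
Here $|\eta|\le1$, and
$$E\eta(T)^2=\mathrm{LC}(\rho_m,\rho_{m+d})\le\sum_t\big(\sqrt{\rho_m(t)}-\sqrt{\rho_{m+d}(t)}\big)^2\le(\sqrt{m+d}-\sqrt m)^2\le\frac{d^2}m.$$
The same bounds hold for $S$. So (14) yields
$$1\lesssim(x^2+x)\min\{1,d^2/m\}.$$
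First, this gives $x\gtrsim1$, that is, $n\gtrsim\sqrt k/(\alpha\epsilon)$. Consequently $x^2d^2/m=\epsilon^2\gamma^4km^3\gtrsim1$, that is, $n\gtrsim(k^2/(\alpha^4\epsilon^2))^{1/3}$. With (3), the proof is complete. ∎

## Appendix C. Proof of Theorem 3

We may assume that the right-hand side is finite. In this proof $\theta$ and $T$ are vectors, and $G(\theta,T)=E\varphi(\theta,M(T))$, where the expectation is over the mechanism.

By (4), $\pi_s$ is the indefinite integral of a family of signed measures with integrable total variation. The product rule therefore gives
$$\beta(1)-\beta(0)=\int_0^1E\sum_i\big[v_i\,\Delta_iG+h_i\,G\big]\,ds.$$
Here $\Delta_iG=G(\theta,T+e_i)-G(\theta,T)$, and at time $s$ the tuples $(\theta_i,T_i,v_i,h_i)$ are independent copies of the one-cell tuple. Since the $h_i$ are independent and centered, $|E[G\sum_ih_i]|\le\sqrt k\,\|h_s\|_2$.

Let $\mu_T(y)$ be the density of $M(T)$ with respect to a common dominating measure. Let $1+\zeta_i(T,y)$ be the ratio $\mu_{T+e_i}(y)/\mu_T(y)$ clipped to $[e^{-\epsilon},e^\epsilon]$, with $\zeta_i=0$ where $\mu_T(y)=0$. Then $|\zeta_i|\le2\epsilon$.

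By $(\epsilon,\delta)$-closeness, the positive and negative parts of $\mu_{T+e_i}-(1+\zeta_i)\mu_T$ each have integral at most $\delta$. So $\Delta_iG$ differs from $E[\varphi(\theta,Y)\zeta_i(T,Y)\mid\theta,T]$ by at most $\delta$. Since $Y$ depends on the tuples only through $T$,
$$\Big|E\sum_iv_i\Delta_iG\Big|\le E\Big|\sum_iv_i\,\zeta_i(T,Y)\Big|+\delta k\|v_s\|_2.$$
For the same reason, the $v_i$ are independent and centered given $(T,Y)$. The first term is therefore at most $2\epsilon\sqrt k\,\|v_s\|_2$. The second is at most $\epsilon\sqrt k\,\|v_s\|_2$ because $\delta\le\epsilon/\sqrt k$. ∎

## Appendix D. Proof of Theorem 4

**Algorithm 1.** We show that with Poisson tables the error can be made smaller than any fixed $\eta>0$, with constants depending on $\eta$. Put
$$\mu_i=N(p_i+q_i),\quad d_i=N(q_i-p_i),\quad \sigma_i^2=\mu_i+16/\epsilon^2,\quad w_i=\frac1{\tau+|G_i|},$$
where $G_i=\widetilde T^3_i+\widetilde S^3_i$. The variable $G_i$ has mean $\mu_i$ and fourth central moment $O(\sigma_i^4)$.

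If $\mu_i\le\tau$, then $w_i\sigma_i^2\le17$. If $\mu_i>\tau$, then $\sigma_i^2\le17\mu_i$, $\Pr(G_i<\mu_i/2)\lesssim\mu_i^{-2}$, and $w_i\le1$. In both cases $E[w_i^2\sigma_i^4]\lesssim1$. Also $E\sum_i1/w_i\le k\tau+2N+4k/\epsilon\le5k\tau$. So, with probability at least $1-\eta/2$,
$$V:=\sum_iw_i^2\sigma_i^4\lesssim k,\qquad\sum_i1/w_i\lesssim k\tau.$$

Condition on such weights. Then $W$ has mean $D=\sum_iw_id_i^2$, and its variance is
$$\sum_iw_i^2(\sigma_i^4+2d_i^2\sigma_i^2)\le V+2\sqrt V\,D\lesssim k+\sqrt k\,D.$$
Under the null, $D=0$. Under the alternative, Cauchy–Schwarz gives
$$D\ge\frac{(2N\alpha)^2}{\sum_i1/w_i}\gtrsim\frac{N^2\alpha^2}{N+k/\epsilon^2}.$$
This exceeds any prescribed multiple of $\sqrt k$ once $N\ge C(\sqrt k/\alpha^2+k^{3/4}/(\alpha\epsilon))$. Chebyshev's inequality proves the first claim.

**The merged version.** Let $B_1,\dots,B_b$ be the blocks and $s_i$ the signs. The $\ell_1$ distance between the merged distributions is at least $X=\sum_j|\sum_{i\in B_j}s_i(q_i-p_i)|$. Under the alternative,
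$$Z:=\sum_j\Big(\sum_{i\in B_j}(q_i-p_i)^2\Big)^{1/2}\ge2\alpha\sqrt{b/(2k)}.$$
Khintchine's inequality gives $EX\ge Z/\sqrt2$, and Minkowski's gives $EX^2\le Z^2$. By the Paley–Zygmund inequality, with probability at least $1/8$ the merged distributions are at total variation distance at least $\frac\alpha4\sqrt{b/k}$. This fails in all 30 runs with probability below $0.02$.

Apply the first part with $2b$ cells, this distance, and $\eta=0.001$. Including the subsampling failures, both error probabilities are below $0.1$ provided that
$$n\ge C\Big(\frac k{\alpha^2\sqrt b}+\frac{b^{1/4}\sqrt k}{\alpha\epsilon}\Big).$$
The two terms are equal at $b_*=(\epsilon\sqrt k/\alpha)^{4/3}$, where their value is $(k^2/(\alpha^4\epsilon^2))^{1/3}$. If $b_*<1$, then $b=1$ and the sum is at most $2\sqrt k/(\alpha\epsilon)$. If $b_*>k$, then $b=k$ and the sum is at most $2\sqrt k/\alpha^2$. ∎

## Appendix E. Proof of Theorem 5

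**The functions $f$ and $F$.** For $T\sim\mathrm{Poi}(x)$ we have $E\binom Tj=x^j/j!$, so $E\,\mathrm{La}_T(A)=J(Ax)$. Also $E[g(T+1)/(T+1)]=Eg(T)/x$ for bounded $g$ with $g(0)=0$. Hence $E\Delta^2f(T)=F''(x)$. By (1) and the initial conditions,
$$Ef(T)=F(x),\qquad E\Delta f(T)=F'(x).$$

The function $J$ is a Bessel function: $J(x)=\frac1\pi\int_0^\pi\cos(2\sqrt x\sin u)\,du$. So $1-J(x)$ is positive for $x>0$, is asymptotic to $x$ at zero, and tends to 1 at infinity. Therefore
$$F''(x)\asymp\frac1{1+Ax}. \tag{15}$$

**The mean.** Let $\lambda=Nq$ and $\sigma=\sqrt{N/A}/\epsilon$. Then $EW=D=\sum_iD_i$, where
$$D_i=F(\lambda_i)-F(\theta_i)-F'(\theta_i)(\lambda_i-\theta_i)\gtrsim\frac{(\lambda_i-\theta_i)^2}{1+A(\lambda_i+\theta_i)}.$$
Under the null, $D=0$. Under the alternative, Cauchy–Schwarz gives $D\gtrsim\alpha^2N^2/(k+2AN)$. This exceeds any prescribed multiple of $\sigma$ once
$$N\ge C\Big(\frac{k^2}{\alpha^4\epsilon^2A}\Big)^{1/3}\quad\text{and}\quad N\ge C\frac A{\alpha^4\epsilon^2}.$$
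The second condition follows from the first because $A\le\alpha^2\epsilon\sqrt k$.

**The privacy noise.** By (15), $F'(\theta_i)\lesssim\log(1+A\theta_i)/A\le\sqrt{\theta_i/A}$. The noise in $\widetilde T$ therefore contributes $O(\sigma^2)$ to $\operatorname{Var}W$.

Since $A\le\max\{1,\log(1/\epsilon)\}$, we have $K\le4\epsilon^{-1/2}/A$. Since $\epsilon\sqrt k\ge1$, we have $n\ge\sqrt k/(\alpha\epsilon)\ge\epsilon^{-2}$. Hence
$$K(1+\log n)\lesssim n^{1/4}(1+\log n)/A\lesssim\sqrt{N/A},$$
and the noise in $\widetilde H$ also contributes $O(\sigma^2)$.

**The sampling variance.** Apply the variance inequality in (1) twice, and use (5) with $E(T_i+1)^{-2}\le1/\lambda_i$. This gives
$$\operatorname{Var}\big(f(T_i)-F'(\theta_i)T_i\big)\le\lambda_i\big(F'(\lambda_i)-F'(\theta_i)\big)^2+\lambda_iK^2.$$
The last terms sum to $NK^2\lesssim\sigma^2$.

For the first term, put $b=1+A\theta_i$ and $r=(1+A\lambda_i)/b\le1+AN$. Integrating (15),
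$$\lambda_i\big(F'(\lambda_i)-F'(\theta_i)\big)^2\lesssim\frac{b\,r\log^2r}{A^3},\qquad D_i\asymp\frac{b\,(r\log r-r+1)}{A^2}.$$
Checking the limits $r\to0,1,\infty$ shows that $r\log^2r\lesssim(1+\log_+r)(r\log r-r+1)$. So the first term is at most
$$C\,\frac{1+\log(1+AN)}A\,D_i\lesssim\sqrt{N/A}\;D_i\le\sigma D_i.$$
Altogether $\operatorname{Var}W\lesssim\sigma^2+\sigma D$, and Chebyshev's inequality completes the proof. ∎

**Remark (The table alone does not suffice).** Suppose only $\widetilde T$ is observed, where $T$ has independent Poisson entries, $k$ is even and $N\le k$. Let $p$ be uniform. Under the alternative, pair the cells and give each pair the means $N/k\pm d$ in random order, where $d=2\alpha N/k\le1$.

At any fixed point, the density $\psi(x)$ of a noisy cell with mean $x$ satisfies $|\psi'|,|\psi''|\lesssim\epsilon\psi$, by (1). First-order terms cancel between the two orders, so the likelihood ratio of each pair is $1+O(\epsilon d^2)$. The total Kullback–Leibler divergence is thus $O(k\epsilon^2d^4)$. Every accurate test based on $\widetilde T$ alone therefore needs
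$$N\gtrsim\min\big\{k,\ k^{3/4}/(\alpha\sqrt\epsilon)\big\}.$$
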